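\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Private Private Information with a Leakage Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals can say more about an unknown state if they are allowed to say something about each other. He, Sandomirskiy, and Tamuz characterized the collections of signals that are maximally informative subject to exact independence. We characterize them subject to an arbitrary bound $\eps$ on the mutual information between the signals; their two main theorems are the case $\eps=0$. For two signals and a binary state, their conjugacy equation becomes an explicit inequality between the belief distributions, and an explicit integral gives the value of $\eps$ at which these distributions are optimal. For any number of signals and states, optimal joint densities are pointwise maxima of product densities. We apply the results to recommendations that may leak a limited amount about a sensitive attribute.
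\end{abstract}

\section{Introduction}

Privacy rules often tolerate a small, measured leak of information. A designer who works under such a rule has a budget to spend, and needs to know which ways of spending it are efficient.

For example, a credit bureau knows whether a borrower will repay, and also knows her medical history, which is correlated with repayment. A regulator caps the mutual information between the bureau's report and the medical history. Which reports are as useful to lenders as the cap permits?

When the cap is zero, this question was answered by \citet*{HST}, henceforth HST. They regard the medical history and the report as two signals about the state, call a collection of independent signals \emph{private private}, and describe the collections in which no signal can be improved in the Blackwell order. With two signals and a binary state, these are the ones whose belief distributions are \emph{conjugate}: $F_2(x)=1-F_1^{-1}(1-x)$. With more signals or states, they correspond to partitions of a cube that are determined by their projections. HST propose relaxing independence by means of mutual information, and leave this problem open (see the end of their \S5).

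In this paper we describe the Blackwell-Pareto frontier for every value of the cap, from independence to full revelation. We make no regularity assumptions on the belief distributions.

\paragraph{Main Results.}
Consider two signals and a binary state. Given a belief threshold $a$ for the first signal and $b$ for the second, the union bound gives a lower bound $Q_1$ on the probability that the state is high and both beliefs exceed their thresholds. It likewise gives a lower bound $Q_0$ on the probability that the state is low and neither does. Both numbers are computed from $F_1$ and $F_2$ alone. For smooth distributions, we show that the pair $(F_1,F_2)$ is on the frontier for some budget if and only if
\[
a(1-a)F_1'(a)\cdot b(1-b)F_2'(b)\le Q_0Q_1
\qquad\text{whenever}\qquad
\frac{a}{1-a}\cdot\frac{b}{1-b}=\frac{Q_1}{Q_0}.
\]
Theorem~\ref{thm:binary} gives the form of this test that is valid for all distributions. We call the pairs that pass it \emph{superconjugate}; the conjugate pairs are those that pass with equality. The theorem also gives a formula for the budget, and an explicit family of structures that traces out the whole frontier.

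For any number of signals and states, Theorem~\ref{thm:general} shows that a structure is optimal exactly when three conditions hold. It exhausts the budget. Its joint density is a pointwise maximum of product functions, one for each state, and the realized state attains the maximum. Finally, ties for the maximum are broken in a way that is determined by the projections. Under independence the maximum can be taken to be tied everywhere, and only the last condition, which is that of HST, has content. When there are no ties, the last condition holds automatically.

\paragraph{Applications.}
For a binary state, we characterize the optimal recommendations under a cap on what they reveal about a sensitive attribute (Theorem~\ref{thm:rec}). Each of them Blackwell dominates the best perfectly private recommendation. HST show that under perfect privacy one recommendation is best for all decision makers. We show that this fails for \emph{every} positive cap that rules out full revelation, whatever the distribution of the attribute.

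\paragraph{More Related Literature.}
The closest relaxation of the HST model is due to \citet{Wang}, who bound likelihood ratios instead of mutual information. For a binary state and a finite attribute they obtain necessary conditions for Blackwell optimality, and for a binary attribute they obtain a closed-form solution. \citet{XuZhao} study a single signal under general privacy constraints, building on \citet{StrackYang}. In their model the attribute is part of the state with respect to which signals are compared, which leads to a different frontier. \citet{Zamani} impose the same constraint as we do, and bound the optimal value of one objective, the mutual information with the state. Under exact independence, \citet{YangYang} describe the extreme points of the set of feasible belief quantile functions. The underlying results on sets of uniqueness go back to \citet{Lorentz}, \citet{FLRS}, \citet{Kemperman}, and \citet{Kellerer}.

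Our proofs use several existing ideas. Improving a signal with the randomness left in the state, and mixing two partitions with equal projections, are arguments of HST. Lemma~\ref{lem:identity} is a variant of the Pythagorean identity of \citet{Csiszar}. Optimizing an information quantity while fixing the joint law of the state and each signal appears in \citet{BROJA}. \citet{BDDF} find the maximum-entropy law of an ordered vector with given marginals. Conditional on the state, the structures of Theorem~\ref{thm:binary} have their product form, and our formula for the budget parallels their entropy formula. In their problem the scale on which the variables are compared is given. In ours it has to be found, and we must also decide when the resulting structure is undominated.

\section{Model}\label{sec:model}

We use the setting of HST. The state $\omega$ takes values in $\Omega=\{0,\ldots,m-1\}$ and has a full-support prior $p$. An \emph{information structure} $\cI=(\omega,s_1,\ldots,s_n)$, where $n\ge2$, is a joint law of the state and of signals with values in standard Borel spaces $S_1,\ldots,S_n$. We write $s=(s_1,\ldots,s_n)$, and $p(s_i)$ for the posterior induced by $s_i$. For a binary state, we identify beliefs with the probability of $\omega=1$.

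A structure \emph{dominates} another if each of its signals Blackwell dominates the corresponding signal of the other. Two structures are \emph{equivalent} if each dominates the other, that is, if they induce the same $n$ belief distributions.

Let $P$ be the law of $s$, let $P_i$ be the law of $s_i$, and let $\lambda=P_1\times\cdots\times P_n$. The \emph{leakage} of $\cI$ is the Kullback-Leibler divergence
\[
L(\cI)=D(P\,\|\,\lambda),
\]
also known as the total correlation of the signals. For $n=2$ it is the mutual information $I(s_1;s_2)$. All logarithms are natural, and $H$ denotes Shannon entropy.

\begin{definition}
A structure $\cI$ is \emph{$\eps$-private} if $L(\cI)\le\eps$. It is \emph{Blackwell-Pareto optimal at level $\eps$}, or \emph{$\eps$-optimal}, if it is $\eps$-private and is equivalent to every $\eps$-private structure that dominates it.
\end{definition}

For $\eps=0$ these are the notions of HST. Revealing the state through every signal has leakage $(n-1)H(p)$, so only budgets $\eps\in[0,(n-1)H(p)]$ are of interest. Note that an $\eps$-private structure equivalent to an $\eps$-optimal one is itself $\eps$-optimal.

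\section{Blackwell-Pareto Optimality and Superconjugate Distributions}\label{sec:binary}

In this section there are two signals and the state is binary. Let $F_1$ and $F_2$ be cumulative distribution functions on $[0,1]$ with common mean $p\in(0,1)$, and let $q_1$ and $q_2$ be their quantile functions. We call the pair \emph{nontrivial} unless both distributions are point masses.

A \emph{cut} of $F_i$ is a point $(a,x)\in[0,1]^2$ with $F_i(a-)\le x\le F_i(a)$. It divides the realizations of the signal into low ones, which have total probability $x$ and induce beliefs of at most $a$, and high ones, which induce beliefs of at least $a$. For a pair $z=(a,x,b,y)$ consisting of a cut $(a,x)$ of $F_1$ and a cut $(b,y)$ of $F_2$, let
\begin{equation}\label{eq:Q}
Q_1=p-\int_0^x q_1-\int_0^y q_2,
\qquad
Q_0=(1-p)-\int_x^1(1-q_1)-\int_y^1(1-q_2).
\end{equation}
These are the two bounds described in the introduction. They satisfy $Q_0=Q_1+x+y-1$. Define
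\[
G(z)=(1-a)(1-b)\,Q_1-ab\,Q_0 .
\]
The \emph{balance curve} $\Gamma$ is the set of pairs of cuts $z\in(0,1)^4$ with $G(z)=0$.

\begin{lemma}\label{lem:curve}
For a nontrivial pair, $\Gamma$ is a nonempty open arc, along which $(a,x)$ increases and $(b,y)$ decreases. Both $Q_0$ and $Q_1$ are positive on $\Gamma$.
\end{lemma}

On $\Gamma$ we can therefore define the weight
\[
w=\frac{ab}{Q_1}=\frac{(1-a)(1-b)}{Q_0}.
\]

\begin{definition}
A nontrivial pair $(F_1,F_2)$ is \emph{superconjugate} if
\begin{equation}\label{eq:super}
\dd(a-b)\ \ge\ w\,\dd(x-y)\qquad\text{along }\Gamma,
\end{equation}
that is, if on every subarc the increment of $a-b$ is at least $\int w\,\dd(x-y)$.
\end{definition}

If $F_1$ and $F_2$ are conjugate, then $(a,x)$ is a cut of $F_1$ exactly when $(b,y)=(1-x,1-a)$ is a cut of $F_2$. At such pairs $Q_1=ab$ and $Q_0=(1-a)(1-b)$. Hence $w=1$ and $a-b=x-y$ on $\Gamma$, and \eqref{eq:super} holds with equality. Conversely, equality implies conjugacy; see the remark after Lemma~\ref{lem:construct}.

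For a superconjugate pair, extend $\Gamma$ by straight segments to a path $\bar\Gamma$ from $(0,0,1,1)$ to $(1,1,0,0)$. We will see that these segments also consist of pairs of cuts. With the convention $0\log0=0$, let
\begin{equation}\label{eq:ell}
\ell(F_1,F_2)=-1-\int H\,\dd F_1-\int H\,\dd F_2-\int_{\bar\Gamma}\big(a\log Q_1+(1-a)\log Q_0\big)\,\dd x .
\end{equation}

We also need a family of structures.

\begin{definition}
A \emph{contest structure} has signals $s_1,s_2\in[0,1]$ with a joint density of the form
\begin{equation}\label{eq:contest}
u(s_1)\,v(s_2)\,\theta\big(\max\{s_1,s_2\}\big)\,\big(1-\theta(\min\{s_1,s_2\})\big),
\end{equation}
where $u,v\ge0$ and $\theta\colon[0,1]\to[0,1]$ is nondecreasing, and has $\omega=1$ exactly when $s_1>s_2$.
\end{definition}

\begin{theorem}\label{thm:binary}
Let $\omega$ be binary, let $0\le\eps\le H(p)$, and let $\cI=(\omega,s_1,s_2)$ be an $\eps$-private structure with belief distributions $F_1$ and $F_2$. The following are equivalent.
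\begin{enumerate}
\item[(i)] $\cI$ is $\eps$-optimal.
\item[(ii)] The pair $(F_1,F_2)$ is superconjugate and $\ell(F_1,F_2)=\eps$.
\item[(iii)] $\cI$ is equivalent to a contest structure with leakage $\eps$.
\end{enumerate}
Moreover, every superconjugate pair is induced by a contest structure with leakage $\ell(F_1,F_2)$, which lies in $[0,H(p)]$, and by no structure with smaller leakage.
\end{theorem}

In a contest structure with independent signals, the beliefs at the realization $t$ are $\bP[s_2<t]$ and $\bP[s_1>t]$. The pairs of distributions that arise in this way are the conjugate ones, so the case $\eps=0$ is Theorem~1 of HST.

The proof starts from the general characterization in \S\ref{sec:general}, which we use to reduce an optimal structure to a contest. In a contest, cutting both signals at the same point $t$ always gives $G=0$. The balance curve thus recovers, from the beliefs alone, the common scale on which the signals are compared. The beliefs then determine $\theta$ through a differential equation, and \eqref{eq:super} says exactly that the solution is nondecreasing.

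For smooth and for discrete distributions the test takes simpler forms.

\begin{corollary}\label{cor:smooth}
Suppose that $F_1$ and $F_2$ are continuously differentiable on $(0,1)$. Then they are superconjugate if and only if
$a(1-a)F_1'(a)\cdot b(1-b)F_2'(b)\le Q_0Q_1$
at every point of $\Gamma$.
\end{corollary}

\begin{corollary}\label{cor:finite}
Suppose that $F_1$ and $F_2$ have finite supports. Then they are superconjugate if and only if, for every atom $a$ of $F_1$ and every atom $b$ of $F_2$,
\[
G\big(a,F_1(a-),b,F_2(b-)\big)\le0
\qquad\text{or}\qquad
G\big(a,F_1(a),b,F_2(b)\big)\ge0 .
\]
\end{corollary}

\begin{example}
Let both beliefs have the $\mathrm{Beta}(\alpha,\alpha)$ distribution $F$, with density $f$. By symmetry, $\Gamma$ is given by $b=1-a$ and $y=1-x$, and on it
\[
Q_0=Q_1=\int_0^a(1-2r)f(r)\,\dd r=\frac{a(1-a)f(a)}{\alpha}.
\]
By Corollary~\ref{cor:smooth}, the pair is superconjugate if and only if $\alpha\le1$. Integration by parts gives $\int(2a-1)\log\frac{a}{1-a}\,\dd F=1/\alpha$, and so
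\[
\ell(F,F)=\frac1\alpha-1+\log\alpha-\int_0^1 f\log f .
\]
For $\alpha=1$ we get the uniform beliefs of HST and $\ell=0$. For $\alpha=1/2$ we get the arcsine law and $\ell=1+\log(\pi/8)\approx0.065$. This leakage is less than a tenth of that of full revelation, and it raises each $I(\omega;s_i)$ from about $0.193$ to about $0.307$.
\end{example}

\begin{example}
Let $s_1,s_2\in\{0,1\}$, let $\omega=s_1s_2$, and let $r_i=\bP[s_i=1]\in(p,1)$. The condition of Corollary~\ref{cor:finite} can fail only at the atoms $(p/r_1,p/r_2)$, where it reads $r_1r_2\le p$. So these beliefs are on some frontier exactly when the signals are nonnegatively correlated. In contrast, if both beliefs are equally likely to be $1/4$ or $3/4$, the condition fails at the atoms $(1/4,3/4)$. Such beliefs are not optimal for any budget.
\end{example}

\section{Blackwell-Pareto Optimality and Envelope Structures}\label{sec:general}

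We now allow any number of signals and states. The first step is to find the cheapest way to induce given belief distributions. A \emph{recoupling} of $\cI$ is a structure on the same signal spaces in which each pair $(\omega,s_i)$ has the same law as in $\cI$. Every recoupling of $\cI$ is equivalent to $\cI$.

\begin{definition}
A structure is an \emph{envelope structure} if there are measurable functions $\varphi_{ik}\colon S_i\to[0,\infty)$ such that, writing
\[
\Phi_k(s)=\prod_{i=1}^n\varphi_{ik}(s_i)
\qquad\text{and}\qquad
W(s)=\max_{k\in\Omega}\Phi_k(s),
\]
we have $\dd P/\dd\lambda=W$, and $\Phi_\omega(s)=W(s)$ almost surely.
\end{definition}

Replacing $\lambda$ by another $\sigma$-finite product measure gives the same class, since the marginal densities can be absorbed into the factors.

\begin{proposition}\label{prop:least}
Every structure $\cI$ has a recoupling that is an envelope structure. A structure has the least leakage in its equivalence class if and only if it is an envelope structure, and in that case no structure dominating it has smaller leakage. The least leakage in the class of $\cI$ equals $1+\max_h V(h)$, where
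\begin{equation}\label{eq:dual}
V(h)=\sum_i\E\big[h_{i\omega}(s_i)\big]-\int\max_k\exp\Big(\sum_i h_{ik}(s_i)\Big)\,\dd\lambda
\end{equation}
and $h$ ranges over the families $h_{ik}\colon S_i\to[-\infty,\infty)$ with $\E|h_{i\omega}(s_i)|<\infty$.
\end{proposition}

Thus one concave maximization decides whether given belief distributions are attainable within a budget. A cheapest structure may still be dominated, because a signal can sometimes be improved at no cost. The next condition excludes this.

\begin{definition}
A structure is \emph{rigid} if $\omega$ is almost surely a function of $s$, and no other recoupling of it has the same law of $s$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $0\le\eps\le(n-1)H(p)$. A structure is $\eps$-optimal if and only if it is a rigid envelope structure with leakage exactly $\eps$.
\end{theorem}

Every private private structure is an envelope structure, with all factors equal to $1$. For independent uniform signals, rigidity is equivalent to the state being given by a partition of uniqueness (HST, Appendix~A.3). The case $\eps=0$ is therefore Theorem~2 of HST, together with its extension to $m$ states.

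Rigidity restricts only the way ties are broken.

\begin{corollary}\label{cor:noties}
If in an envelope structure $\cI$ the maximum of $\Phi_k(s)$ over $k$ is almost surely attained at a single state, then $\cI$ is $L(\cI)$-optimal.
\end{corollary}

This gives a recipe for optimal structures in any dimension. Take integrable product functions, one for each state, that are almost nowhere tied. Normalize their maximum to a probability density, and let the state be the maximizer. For instance, for $0<\gamma<1$, draw $s_1,\ldots,s_n\in(0,\infty)^m$ with density proportional to $\exp(-\sum_{i,k}s_{ik})\max_k\prod_i s_{ik}^{-\gamma}$, and let $\omega$ minimize $\prod_i s_{ik}$.

When ties have positive probability and $(n,m)\ne(2,2)$, we do not give a more explicit description of rigidity. That problem includes the description of partitions of uniqueness raised by HST.

\section{Application to Recommendations with Bounded Leakage}\label{sec:rec}

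Fix the joint law of a binary state $\omega$ and a sensitive attribute $s_1$, and let $F_1$ be the distribution of $p(s_1)$. An \emph{$\eps$-private recommendation} is a signal $s_2$ with $I(s_1;s_2)\le\eps$. It is \emph{optimal} if no $\eps$-private recommendation is strictly more informative about $\omega$, and \emph{dominant} if it Blackwell dominates all of them. If $\eps\ge I(\omega;s_1)$, the state can be disclosed. If $\eps=0$, Theorem~4 of HST provides a dominant recommendation $s_2^\star$, whose belief distribution is the conjugate of $F_1$. The next theorem covers the range in between.

\begin{theorem}\label{thm:rec}
Let $0\le\eps\le I(\omega;s_1)$.
\begin{enumerate}
\item[(a)] The belief distributions of optimal $\eps$-private recommendations are exactly the distributions $F_2$ such that $(F_1,F_2)$ is superconjugate and $\ell(F_1,F_2)=\eps$.
\item[(b)] Every optimal $\eps$-private recommendation Blackwell dominates $s_2^\star$.
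\item[(c)] If $0<\eps<I(\omega;s_1)$, there is no dominant $\eps$-private recommendation.
\end{enumerate}
\end{theorem}

By (b), no decision maker is harmed when perfect privacy is replaced by a budget, provided that the budget is spent optimally. By (c), decision makers disagree about how to spend it. This holds even for a binary attribute, a case in which the likelihood-ratio constraint of \citet{Wang} does admit a dominant recommendation.

HST formulate approximate privacy as the maximization of $\E[U(p(s_2))]-c\,I(s_1;s_2)$ with $c>0$. A solution leaks at most $I(\omega;s_1)$, the cost of disclosing the state. If $U$ is strictly convex, a solution is an optimal recommendation at its own level of leakage, so parts (a) and (b) apply to it.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Omitted Proofs}

The results of \S\ref{sec:general} are proved first, because those of \S\ref{sec:binary} depend on them.

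\subsection{Preliminary Lemmas}

Write $p_{ik}(s_i)=\bP[\omega=k\mid s_i]$. We use two standard facts. By the data processing inequality, garbling the signals independently does not increase leakage. By the theorem of \citet{Blackwell}, if $\cJ$ dominates $\cI$, then the signals of $\cJ$ can be garbled independently to obtain a recoupling of $\cI$.

\begin{lemma}\label{lem:identity}
Let $\cI$ be an envelope structure. Then its factors are essentially bounded, each $\log\varphi_{i\omega}(s_i)$ is integrable, and $L(\cI)<\infty$. If $\cI'$ is a recoupling of $\cI$, with signal law $P'$ and expectation $\E'$, then
\begin{equation}\label{eq:identity}
L(\cI')=L(\cI)+D(P'\,\|\,P)+\E'\left[\log\frac{W(s)}{\Phi_\omega(s)}\right].
\end{equation}
\end{lemma}

\begin{proof}
The measure $\bP[\omega=k,\ s\in\cdot\,]$ has a density with respect to $\lambda$ that is at most $\Phi_k$, and $\Phi_k\le W$. Integrating over $s$ gives $p(k)\le\prod_j\int\varphi_{jk}\,\dd P_j\le1$. Hence $c_{ik}=\prod_{j\ne i}\int\varphi_{jk}\,\dd P_j$ is positive and finite. Integrating over $s_{-i}$ only gives
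\[
p_{ik}\le c_{ik}\,\varphi_{ik}\le1\qquad P_i\text{-almost surely.}
\]
Since $\E[-\log p_{i\omega}(s_i)]\le\log m$, the first two assertions follow. Also,
\[
L(\cI)=\E[\log W(s)]=\sum_i\E[\log\varphi_{i\omega}(s_i)]=\E'[\log\Phi_\omega(s)],
\]
and this is finite.

If $P'$ is not absolutely continuous with respect to $\lambda$, both sides of \eqref{eq:identity} are infinite. Otherwise, under $\cI'$, the variable $\log W(s)$ lies between the integrable variable $\log\Phi_\omega(s)$ and a constant. In particular $W>0$ holds $P'$-almost surely, and $L(\cI')=D(P'\|P)+\E'[\log W(s)]$. Subtracting the expression for $L(\cI)$ gives \eqref{eq:identity}.
\end{proof}

The last two terms in \eqref{eq:identity} are nonnegative. So $L(\cI')\ge L(\cI)$, and equality makes $\cI'$ an envelope structure with the same factors.

\begin{lemma}\label{lem:exist}
For every structure $\cI$, the functional $V$ in \eqref{eq:dual} attains its maximum, and $\cI$ has an envelope recoupling with leakage $1+\max V$.
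\end{lemma}

\begin{proof}
\emph{Existence of a maximizer.} Let $\dd\nu_{ik}=p_{ik}\,\dd P_i$, a measure of mass $p(k)$. The first term of $V$ is $\sum_{i,k}\int h_{ik}\,\dd\nu_{ik}$. Setting $h_{ik}=-\infty$ on $\{p_{ik}=0\}$ does not decrease $V$. We do so, and regard $h_{ik}$ as an element of $L^1(\nu_{ik})$. Then $V$ is concave and $V(0)\ge-1$.

Suppose $V(h)\ge-2$. All the integrals $\int e^{h_{ik}}\dd P_i$ are then positive and finite. Adding constants with sum zero to $h_{1k},\ldots,h_{nk}$ leaves $V$ unchanged, so we may assume that $\int e^{h_{ik}}\dd P_i=Z_k$ does not depend on $i$. Let $Z=\max_kZ_k$. Since $h^+\le e^h$,
\[
-2\le V(h)\le nmZ-Z^n-\sum_{i,k}\int h_{ik}^-\,\dd\nu_{ik}.
\]
As $n\ge2$, it follows that $\sup V<\infty$, and that there is a maximizing sequence along which the integrals $\int e^{h_{ik}}\dd P_i$ and $\int|h_{ik}|\,\dd\nu_{ik}$ are bounded.

The theorem of \citet{Komlos} states that a bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Apply it on the disjoint union of the spaces $(S_i,\nu_{ik})$. By concavity, the means form a maximizing sequence. By convexity, their exponentials have bounded integrals, so their positive parts are uniformly integrable. Fatou's lemma, applied to the negative parts and to the second term of $V$, shows that the limit $h$ maximizes $V$.

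\emph{Construction of the recoupling.} Let $\varphi_{ik}=e^{h_{ik}}$, define $\Phi_k$ and $W\in L^1(\lambda)$ accordingly, and let $K(s)=\{k:\Phi_k(s)=W(s)\}$. For bounded functions $f_{ik}$, the right derivative of $V(h+\delta f)$ at $\delta=0$ is nonpositive. By dominated convergence, this says that
\begin{equation}\label{eq:foc}
\sum_{i,k}\int f_{ik}\,p_{ik}\,\dd P_i\le\int W(s)\max_{k\in K(s)}\sum_i f_{ik}(s_i)\,\dd\lambda .
\end{equation}
Consider the measurable maps $g$ that assign to $\lambda$-almost every $s$ a probability vector supported on $K(s)$. They form a convex, weak$^*$ compact subset of $L^\infty(\lambda)^m$. The map
\[
g\longmapsto\Big(\int g_kW\prod_{j\ne i}\dd P_j\Big)_{i,k}
\]
is continuous from the weak$^*$ topology to the weak topology of $\prod_iL^1(P_i)^m$. Its image is thus convex and weakly compact, and the support function of the image is the right side of \eqref{eq:foc}. By the Hahn-Banach theorem, some $g$ is mapped to $(p_{ik})$. The law $\bP[\omega=k,\ \dd s]=g_kW\,\dd\lambda$ is then a recoupling of $\cI$ and an envelope structure. Its leakage is $\sum_i\E[h_{i\omega}(s_i)]$, which equals $1+V(h)$ because $\int W\dd\lambda=1$.
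\end{proof}

\begin{lemma}\label{lem:improve}
Let $\cI$ be $\eps$-private and fix $i$. Suppose that either (a) $\omega$ is not almost surely a function of $s$, or (b) $L(\cI)<\eps$ and $\omega$ is not almost surely a function of $s_i$. Then one can append a variable to $s_i$ so that it becomes strictly more informative and the structure remains $\eps$-private.
\end{lemma}

\begin{proof}
(a) Let $g(s)$ be the posterior given $s$. There are states $k\ne l$ such that $\delta(s)=\min\{g_k(s),g_l(s)\}$ is positive with positive probability. Let $e_k$ and $e_l$ be the corresponding unit vectors, and define $\zeta\in\{-1,1\}$ by
\[
\bP[\omega=\cdot\,,\ \zeta=\pm1\mid s]=\tfrac12\big(g(s)\pm\delta(s)(e_k-e_l)\big).
\]
Then $\zeta$ is a fair coin independent of $s$, so appending it to $s_i$ does not change the leakage. The new belief is $p(s_i)+\zeta\,\E[\delta(s)\mid s_i](e_k-e_l)$, a nontrivial spread of the old one.

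(b) Append a variable that shows $\omega$ on an independent event of probability $\delta>0$ and is blank otherwise. This is a strict improvement. By the chain rule, the leakage grows by $\delta\,I(\omega;s_{-i}\mid s_i)\le\delta H(p)$, so a small $\delta$ will do.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:least}}

Let $\cI$ be an envelope structure and let $\cJ$ dominate it. Garbling $\cJ$ gives a recoupling $\cI'$ of $\cI$, and $L(\cJ)\ge L(\cI')\ge L(\cI)$ by Lemma~\ref{lem:identity}. Conversely, let $\cI$ have the least leakage in its class. By Lemma~\ref{lem:exist} it has an envelope recoupling $\cI^*$. Since $\cI$ is in turn a recoupling of $\cI^*$ and $L(\cI)\le L(\cI^*)$, Lemma~\ref{lem:identity} shows that $\cI$ is an envelope structure. The formula for the least leakage follows from Lemma~\ref{lem:exist}. \qed

\medskip
Since full revelation dominates every structure, the leakage of an envelope structure is at most $(n-1)H(p)$.

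\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:noties}}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Necessity.} Let $\cI$ be $\eps$-optimal. We claim that
\begin{equation}\label{eq:star}
\text{every $\eps$-private recoupling of $\cI$ has leakage $\eps$, and its signals determine $\omega$.}
\end{equation}
Such a recoupling is itself $\eps$-optimal, so its signals determine $\omega$ by Lemma~\ref{lem:improve}(a). If its leakage were below $\eps$, then by Lemma~\ref{lem:improve}(b) each signal would reveal $\omega$. By data processing, the leakage would then be at least $(n-1)H(p)\ge\eps$, a contradiction.

The rest of the argument uses only \eqref{eq:star} and the fact that $\cI$ is $\eps$-private. First, $L(\cI)=\eps$. An envelope recoupling of $\cI$ has leakage at most $L(\cI)$, hence exactly $\eps$. So $\cI$ is an envelope structure by Lemma~\ref{lem:identity}. Finally, suppose that a different recoupling has the same law of $s$. In both structures $\omega$ is a function of $s$, and the two functions differ with positive probability. The average of the two laws is then an $\eps$-private recoupling whose signals do not determine $\omega$, contrary to \eqref{eq:star}. Thus $\cI$ is rigid.

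\emph{Sufficiency.} Let $\cI$ be a rigid envelope structure with leakage $\eps$, and let $\cJ=(\omega,t_1,\ldots,t_n)$ be an $\eps$-private structure dominating it. Garble the signals $t_i$ independently to obtain a recoupling $\cI'=(\omega,s_1',\ldots,s_n')$ of $\cI$. The structure with signals $(t_i,s_i')$ has the same leakage as $\cJ$, so the chain rule gives
\[
L(\cJ)=L(\cI')+\E\Big[D\Big(\mathrm{Law}(t\mid s')\,\Big\|\,\prod_i\mathrm{Law}(t_i\mid s_i')\Big)\Big].
\]
We have $L(\cJ)\le\eps=L(\cI)\le L(\cI')$. Hence the last term vanishes and $L(\cI')=L(\cI)$. By \eqref{eq:identity}, $s'$ has the law $P$. By rigidity, $\cI'$ has the same law as $\cI$, so $\omega$ is a function of $s'$. The vanishing of the last term shows that $t_i$ is independent of $s'$ given $s_i'$. It is therefore independent of $\omega$ given $s_i'$, that is, $t_i$ is a garbling of $s_i'$. So $\cJ$ is equivalent to $\cI$.
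\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noties}]
A recoupling with the same law of $s$ has the same leakage. By \eqref{eq:identity}, its state is almost surely the unique maximizer of $\Phi_k(s)$. Thus $\cI$ is rigid, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

From now on $n=m=2$. Two symmetries shorten the arguments. Exchanging the signals exchanges $(a,x)$ with $(b,y)$. Exchanging the states replaces each coordinate of $z$ by one minus itself, exchanges $Q_0$ with $Q_1$, and changes the sign of $G$. Both reverse the direction of $\Gamma$.

The cuts of $F_1$ form a monotone curve from $(0,0)$ to $(1,1)$, which we parametrize by $\sigma=a+x$. Likewise, we parametrize the cuts of $F_2$ by $\tau=b+y$. As $0<p<1$, both curves meet the open unit square. The pairs of cuts in $(0,1)^4$ thus form a nonempty open rectangle $R$ in the $(\sigma,\tau)$ plane, and $G$ is continuous on its closure.

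\emph{Positivity.} The function $\Lambda_i(x)=px-\int_0^xq_i$ is concave and vanishes at $0$ and $1$. It is positive on $(0,1)$ unless $F_i$ is a point mass, in which case it is zero. From \eqref{eq:Q},
\[
(1-p)Q_1+pQ_0=\Lambda_1(x)+\Lambda_2(y)>0\qquad\text{on }R.
\]
On $\Gamma$ the numbers $Q_0$ and $Q_1$ have the same sign, so both are positive.

\emph{Single crossing.} Let $z\in\Gamma$, and let $z'\ne z$ be any pair of cuts, not necessarily in $R$. We claim that, in the coordinatewise order,
\begin{equation}\label{eq:cross}
z'\ge z\ \Longrightarrow\ G(z')<0,
\qquad
z'\le z\ \Longrightarrow\ G(z')>0 .
\end{equation}
Let $z'\ge z$. Then $Q_1(z')\le Q_1(z)$ and $Q_0(z')\ge Q_0(z)$. By positivity at $z$, the term $(1-a)(1-b)Q_1$ weakly decreases from $z$ to $z'$, and the term $abQ_0$ weakly increases. The increase is strict if $(a',b')\ne(a,b)$. Otherwise it is strict because $Q_0(z')-Q_0(z)=(1-a)(x'-x)+(1-b)(y'-y)>0$. The second implication is symmetric.

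\emph{Shape.} At the lower left corner of $R$ we have $ax=by=0$ and $a,b<1$, so $Q_1=p$. There also $abQ_0\le0$, since $ab>0$ forces $x=y=0$ and $Q_0=p-1$. Thus $G>0$ at this corner. By symmetry $G<0$ at the upper right corner, and so $\Gamma$ is nonempty.

By \eqref{eq:cross}, of two distinct points of $\Gamma$, one has strictly larger $\sigma$ and strictly smaller $\tau$. Hence $t=\sigma-\tau$ is injective on $\Gamma$, and $a,x,-b,-y$ are nondecreasing $1$-Lipschitz functions of $t$. The set $T$ of values of $t$ is open. Indeed, $G$ has opposite signs at the ends of a short segment of slope one centered at a point of $\Gamma$, and therefore vanishes on every nearby parallel segment.

Let $(t_-,t_+)$ be a component of $T$, and let $z_\pm$ be the limits of $z(t)$ at its ends. These limits are not in $R$, as otherwise $t_\pm\in T$. So $z_-$ lies on the left or top side of $R$. A point of $\Gamma$ with $t\le t_-$ would lie weakly to the left of and above $z_-$, hence outside $R$. The same argument applies to $t_+$, and therefore $T=(t_-,t_+)$. \qed

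\medskip
We keep the parametrization by $t$ and denote derivatives by dots. The next lemma restates superconjugacy.

\begin{lemma}\label{lem:ode}
For a nontrivial pair, there is a locally bounded function $\eta$ on $(t_-,t_+)$ such that, almost everywhere,
\begin{equation}\label{eq:ode}
\dot a=-w\dot y+a(1-a)\eta,\qquad
\dot b=-w\dot x-b(1-b)\eta,\qquad
\dot w=(b-a)\,w\,\eta .
\end{equation}
The pair is superconjugate if and only if $\eta\ge0$ almost everywhere.
\end{lemma}

\begin{proof}
For cuts $(a,x)\le(a',x')$ we have $a(x'-x)\le\int_x^{x'}q_1\le a'(x'-x)$, and similarly for $F_2$. Hence $\dot Q_1=-a\dot x-b\dot y$ and $\dot Q_0=(1-a)\dot x+(1-b)\dot y$. The weight $w$ is positive and locally Lipschitz. Put $\alpha=\dot a+w\dot y$ and $\beta=-\dot b-w\dot x$. Logarithmic differentiation of the two expressions for $w$ gives
\[
\frac{\dot w}{w}=\frac{\alpha}{a}-\frac{\beta}{b}=\frac{\beta}{1-b}-\frac{\alpha}{1-a}.
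\]
Thus $\alpha/(a(1-a))=\beta/(b(1-b))$. Calling this common value $\eta$ gives \eqref{eq:ode}. Finally, \eqref{eq:super} says that $\alpha+\beta\ge0$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

The proof consists of four lemmas. Call a contest structure \emph{regular} if $u$ and $v$ are bounded and $\theta$ is Lipschitz.

\begin{lemma}\label{lem:contest-rigid}
Every contest structure is a rigid envelope structure.
\end{lemma}

\begin{proof}
Since $\theta$ is nondecreasing, the density \eqref{eq:contest} is the larger of
\[
u(s_1)\theta(s_1)\cdot v(s_2)(1-\theta(s_2))
\qquad\text{and}\qquad
u(s_1)(1-\theta(s_1))\cdot v(s_2)\theta(s_2).
\]
It equals the first product when $\omega=1$ and the second when $\omega=0$.

For rigidity we use the argument of \citet{FLRS} for additive sets. Let $g(s)$ be the conditional probability of state $1$ in a recoupling with the same law of $s$. Then $\E[\omega-g(s)\mid s_i]=0$ for $i=1,2$, and so $\E[(\omega-g(s))(s_1-s_2)]=0$. The integrand is nonnegative and $s_1\ne s_2$ almost surely. Hence $g(s)=\omega$ almost surely.
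\end{proof}

A subset of a rectangle is a \emph{set of uniqueness} if it is determined, up to a null set, by its two projections, that is, by the lengths of its vertical and horizontal sections. The theorem of \citet{Lorentz}, in the form of Theorem~3 of HST, states that this holds if and only if the projections have the same distributions as those of some upward-closed set. Nondecreasing functions with the same distribution agree almost everywhere. Therefore \emph{a set of uniqueness with nondecreasing projections is upward-closed up to a null set.}

\begin{lemma}\label{lem:to-contest}
Every $\eps$-optimal structure with $\eps\le H(p)$ is equivalent to a regular contest structure with leakage $\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform signals.} Replacing each signal by its belief gives an equivalent $\eps$-private structure. It is $\eps$-optimal, hence an envelope structure by Theorem~\ref{thm:general}. Now replace beliefs $a$ and $b$ by independent uniform draws $x\in[F_1(a-),F_1(a)]$ and $y\in[F_2(b-),F_2(b)]$. Each of the new signals is uniform on $[0,1]$, and they induce the beliefs $q_1(x)$ and $q_2(y)$. Their joint density is
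\[
W(x,y)=\max_{k}\varphi_k(x)\psi_k(y),
\]
where $\omega$ attains the maximum, $\varphi_k$ is a bounded function of $q_1(x)$, and $\psi_k$ is a bounded function of $q_2(y)$. This structure is again $\eps$-optimal. So it has leakage $\eps$ and is rigid, and $\omega$ is the indicator of some $E\subseteq[0,1]^2$.

Let $u_0=\varphi_0+\varphi_1$ and $v_0=\psi_0+\psi_1$. These are positive almost everywhere, since the marginals are uniform. Let $\theta_1=\varphi_1/u_0$ and $\theta_2=\psi_0/v_0$. Then
\[
W=u_0v_0\max\{\theta_1(1-\theta_2),\ (1-\theta_1)\theta_2\}.
\]
Where $\theta_1(x)\ne\theta_2(y)$, the density is positive and the maximizer is unique. After a change on a null set,
\begin{equation}\label{eq:sandwich}
\{\theta_1(x)>\theta_2(y)\}\subseteq E\subseteq\{\theta_1(x)\ge\theta_2(y)\}.
\end{equation}

\emph{Step 2: monotonicity.} Let $E_x$ and $E^y$ be the sections of $E$. For $x$ in a set of full measure,
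\begin{equation}\label{eq:sections}
q_1(x)=\varphi_1(x)\int_{E_x}\psi_1,\qquad
1-q_1(x)=\varphi_0(x)\int_{[0,1]\setminus E_x}\psi_0 .
\end{equation}
Take $x,x'$ in this set with $\theta_1(x)<\theta_1(x')$. Then $E_x\subseteq E_{x'}$ by \eqref{eq:sandwich}, and $\varphi_1(x)\varphi_0(x')\le\varphi_0(x)\varphi_1(x')$. By \eqref{eq:sections}, $q_1(x)(1-q_1(x'))\le(1-q_1(x))q_1(x')$, that is, $q_1(x)\le q_1(x')$. Equality is impossible because $\theta_1$ is a function of $q_1$, so $x<x'$. After a further change on a null set, $\theta_1$ is nondecreasing. Symmetrically, $\theta_2$ is nonincreasing.

\emph{Step 3: ties.} Up to a null set, $\{\theta_1=\theta_2\}$ is a countable union of nondegenerate rectangles $R_c=\{\theta_1=c\}\times\{\theta_2=c\}$. The identity $\int W\dd y=1$ shows that $u_0$ is almost everywhere a function of $\theta_1$. Likewise $v_0$ is a function of $\theta_2$. Thus all the factors are almost everywhere constant on $R_c$, and so is $W$.

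If $c\in\{0,1\}$, then $W=0$ on $R_c$, and we may take $E\cap R_c$ to be empty. If $0<c<1$, then $W$ is a positive constant on $R_c$, and rigidity implies that $E\cap R_c$ is a set of uniqueness in $R_c$. By \eqref{eq:sandwich} and \eqref{eq:sections}, on $\{\theta_1=c\}$ the function $q_1$ is a constant plus a positive multiple of the first projection of $E\cap R_c$. This projection is therefore nondecreasing, and so is the second. By Lorentz's theorem, we may take $E\cap R_c$ to be upward-closed in $R_c$. Let $E$ be the union of these sets and of $\{\theta_1>\theta_2\}$. Then $E$ is upward-closed in $[0,1]^2$ and still satisfies \eqref{eq:sandwich}.

\emph{Step 4: a common scale.} Writing $|\cdot|$ for length, define points of $[0,1]^3$ by
\[
\xi_1(x)=\big(\theta_1(x),\ x,\ |E_x|\big),\qquad
\xi_2(y)=\big(\theta_2(y),\ 1-|E^y|,\ 1-y\big).
\]
In the coordinatewise order, $\xi_1$ is increasing and $\xi_2$ is decreasing. By \eqref{eq:sandwich} and upward-closedness, $\xi_1(x)\ge\xi_2(y)$ if $(x,y)\in E$, and $\xi_1(x)\le\xi_2(y)$ otherwise. So all these points form a chain. On a chain, the first coordinate is a nondecreasing $3$-Lipschitz function of the average of the three coordinates. Extend this function to a nondecreasing Lipschitz map $\theta\colon[0,1]\to[0,1]$.

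Let $s_1$ and $s_2$ be the averages of the coordinates of $\xi_1(x)$ and $\xi_2(y)$. The maps $x\mapsto s_1$ and $y\mapsto s_2$ are strictly monotone and shrink distances by a factor of at most $3$. So the new signals are relabelings of the old ones, and their marginal densities are at most $3$. Their joint density is $W$ times the product of these marginal densities, and it has the form \eqref{eq:contest} with bounded $u$ and $v$. In particular $s_1\ne s_2$ almost surely, so $\omega=1$ exactly when $s_1>s_2$.
\end{proof}

For a contest structure and $t\in[0,1]$, put $x(t)=\bP[s_1\le t]$, $y(t)=\bP[s_2\ge t]$, and
\[
A_1(t)=\int_t^1\theta u,\quad A_0(t)=\int_0^t(1-\theta)u,\quad
B_1(t)=\int_0^t(1-\theta)v,\quad B_0(t)=\int_t^1\theta v .
\]
Suppose that the first belief is nondecreasing in $s_1$ and the second is nonincreasing in $s_2$, as will be the case below. Then the events $\{\omega=1,\ s_1\le t\}$ and $\{\omega=1,\ s_2\ge t\}$ have probabilities $\int_0^{x(t)}q_1$ and $\int_0^{y(t)}q_2$. They are disjoint, and the rest of $\{\omega=1\}$ is $\{s_1>t>s_2\}$. Arguing in the same way for state $0$, we find that at $(x(t),y(t))$,
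\begin{equation}\label{eq:QAB}
Q_1=\bP[s_1>t>s_2]=A_1B_1,\qquad Q_0=\bP[s_1<t<s_2]=A_0B_0 .
\end{equation}

\begin{lemma}\label{lem:contest-super}
The belief distributions of a regular contest structure are superconjugate.
\end{lemma}

\begin{proof}
The pair is nontrivial, since $\E[s_1-s_2\mid\omega]$ has opposite signs in the two states. Let
\[
M=\theta B_1+(1-\theta)B_0,\qquad N=(1-\theta)A_1+\theta A_0 .
\]
Then
\begin{align*}
M(t)&=\int_0^1\max\big\{\theta(t)(1-\theta(r)),\ (1-\theta(t))\theta(r)\big\}\,v(r)\,\dd r\\
&\ge\max\big\{\theta(t)B_1(1),\ (1-\theta(t))B_0(0)\big\}.
\end{align*}
Both $B_1(1)$ and $B_0(0)$ are positive because both states have positive probability. So $M$ is bounded away from zero, and similarly so is $N$. We have $\dot x=uM$ and $\dot y=-vN$, and the beliefs at the realization $t$ are the Lipschitz functions
\[
a=\frac{\theta B_1}{M},\qquad b=\frac{(1-\theta)A_1}{N}.
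\]
Put $\tilde w=\theta(1-\theta)/(MN)$. Using $\dot M=\dot\theta(B_1-B_0)$ and $\dot N=\dot\theta(A_0-A_1)$, we obtain
\begin{equation}\label{eq:contest-der}
\dot a=-\tilde w\dot y+\dot\theta\,\frac{B_0B_1}{M^2},\qquad
\dot b=-\tilde w\dot x-\dot\theta\,\frac{A_0A_1}{N^2}.
\end{equation}
Hence $a$ is nondecreasing and $b$ is nonincreasing, and $z(t)=(a,x,b,y)$ is a pair of cuts. It moves continuously from $(0,0,1,1)$ to $(1,1,0,0)$. By \eqref{eq:QAB}, $ab=\tilde wQ_1$ and $(1-a)(1-b)=\tilde wQ_0$. So $G=0$ along this path.

The path visits every cut of $F_1$. Each point of $\Gamma$ is therefore comparable to a point of the path, and equal to it by \eqref{eq:cross}. Between two points of $\Gamma$ the path stays in $(0,1)^4$, so it traces the subarc joining them, and $\tilde w=w$ there. Since $\dot\theta\ge0$, the equations \eqref{eq:contest-der} give \eqref{eq:super}.
\end{proof}

\begin{lemma}\label{lem:construct}
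Every superconjugate pair is induced by a contest structure with leakage $\ell(F_1,F_2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the factors.} Let $\eta\ge0$ be as in Lemma~\ref{lem:ode}, and fix $t_0\in(t_-,t_+)$. Define positive, locally Lipschitz functions on $(t_-,t_+)$, all equal to $\sqrt{w(t_0)}$ at $t_0$, by
\[
\dot\varphi_1=(1-a)\eta\varphi_1,\qquad
\dot\varphi_0=-a\eta\varphi_0,\qquad
\dot\psi_1=-(1-b)\eta\psi_1,\qquad
\dot\psi_0=b\eta\psi_0 .
\]
Then $\varphi_1,\psi_0$ are nondecreasing and $\varphi_0,\psi_1$ are nonincreasing. The symmetries of \S\ref{app:curve} permute these four functions transitively. By \eqref{eq:ode},
\begin{equation}\label{eq:factors}
\varphi_1\psi_1=\varphi_0\psi_0=w,
\qquad
\frac{\dd}{\dd t}\,\frac{a}{\varphi_1}=\frac{-w\dot y}{\varphi_1}=\psi_1|\dot y|\ge0 .
\end{equation}
The second relation gives $\varphi_1\le\varphi_1(t_0)/a(t_0)$ for $t\ge t_0$, so $\varphi_1$ is bounded. By symmetry all four functions are bounded. They thus have finite limits at $t_\pm$, and so does $w$.

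\emph{Step 2: the endpoints.} In this step all quantities are evaluated at the limit point $z_-$. There $a,x<1$ and $b,y>0$, and at least one of the equalities $a=0$, $x=0$, $b=1$, $y=1$ holds. By continuity $Q_0,Q_1\ge0$, $wQ_1=ab$, and $wQ_0=(1-a)(1-b)$. We write \eqref{eq:Q} as
\[
Q_1=\int_y^1q_2-\int_0^xq_1,\qquad Q_0=\int_0^x(1-q_1)-\int_y^1(1-q_2).
\]
If $w=0$, then $a=0$ and $b=1$. Suppose $w>0$. If $a=0$, then $0=Q_1\ge b(1-y)$, so $y=1$. If $y=1$, then $Q_1\le0$, so $a=0$. In the same way, $b=1$ if and only if $x=0$. In all cases,
\[
ax=0,\qquad(1-b)(1-y)=0,\qquad a(1-b)=0 .
\]
The first two equalities show that the segment from $(0,0,1,1)$ to $z_-$ consists of pairs of cuts, and that $Q_1=1-y$ and $Q_0=x$ at $z_-$. The third then gives $a=w(1-y)$ and $1-b=wx$. These two linear relations hold along the entire segment, with $w$ fixed at its value at $z_-$. Symmetric statements hold at $z_+$.

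\emph{Step 3: the structure.} Parametrize the two end segments linearly, and rescale $t$ so that $\bar\Gamma$ is traversed over $[0,1]$. We still write $t_\pm$ for the times at which it passes through $z_\pm$. Extend $\varphi_k$, $\psi_k$, and $w$ continuously, as constants on the end segments. On these segments $\dot a=-w\dot y$ and $\dot b=-w\dot x$. Define
\[
\theta=\frac{\varphi_1}{\varphi_0+\varphi_1}=\frac{\psi_0}{\psi_0+\psi_1},\qquad
u=(\varphi_0+\varphi_1)\,\dot x,\qquad v=(\psi_0+\psi_1)\,|\dot y| .
\]
The monotonicity of the factors shows that the denominators are positive and that $\theta$ is nondecreasing. The two fractions agree by \eqref{eq:factors}. With $A_k$ and $B_k$ defined from $\theta,u,v$ as above, we claim that
\begin{equation}\label{eq:four}
a=\varphi_1B_1,\qquad1-a=\varphi_0B_0,\qquad b=\psi_1A_1,\qquad1-b=\psi_0A_0 .
\end{equation}
By symmetry it suffices to check the first identity, where $B_1(t)=\int_0^t\psi_1|\dot y|$. On the initial segment, $\varphi_1B_1=w(1-y)=a$. On $(t_-,t_+)$, the functions $a/\varphi_1$ and $B_1$ have the same derivative by \eqref{eq:factors}. They also have the same limit at $t_-$: we have $a/\varphi_1=\psi_1Q_1/b$, and by Step~2 this tends to $\psi_1(t_-)(1-y(t_-))=B_1(t_-)$. The identity extends to $t_+$ by continuity. On the final segment, both of its sides have derivative $w|\dot y|$.

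The function \eqref{eq:contest} now equals
\[
\varphi_k(s_1)\,\psi_k(s_2)\,\dot x(s_1)\,|\dot y(s_2)|,
\]
with $k=1$ if $s_1>s_2$ and $k=0$ otherwise. By \eqref{eq:four} its marginals are $\dot x$ and $|\dot y|$, so it is a probability density, and the induced beliefs are $a(s_1)$ and $b(s_2)$. As $\bar\Gamma$ passes through all the cuts of $F_1$ and of $F_2$, these beliefs have distributions $F_1$ and $F_2$.

\emph{Step 4: the leakage.} The leakage is $\E[\log(\varphi_\omega(s_1)\psi_\omega(s_2))]$, and the variable inside is integrable by Lemmas~\ref{lem:identity} and~\ref{lem:contest-rigid}. By \eqref{eq:QAB} and \eqref{eq:four}, almost surely on $\{\omega=1\}$,
\[
\varphi_1(s_1)\psi_1(s_2)=\frac{a(s_1)\,b(s_2)}{Q_1(z(s_1))}\cdot\frac{A_1(s_1)}{A_1(s_2)} .
\]
Given $\omega=1$ and $s_2$, the signal $s_1$ has the continuous survival function $A_1(\cdot)/A_1(s_2)$ on $[s_2,1]$. The last ratio is therefore uniform on $[0,1]$, and its logarithm has mean $-1$. Thus state $1$ contributes
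\[
\int a\log a\,\dd F_1(a)+\int b\log b\,\dd F_2(b)-\int_{\bar\Gamma}a\log Q_1\,\dd x-p
\]
to the leakage. The third term is finite because all the others are. Adding the symmetric contribution of state $0$ gives \eqref{eq:ell}.
\end{proof}

If \eqref{eq:super} holds with equality, then $\eta=0$ and $\theta$ is constant. The signals just constructed are then independent, and the pair is conjugate.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
The final assertion follows from Lemmas~\ref{lem:construct} and~\ref{lem:contest-rigid} and Proposition~\ref{prop:least}. It shows that (ii) implies (iii). By Lemma~\ref{lem:contest-rigid} and Theorem~\ref{thm:general}, (iii) implies (i). Assume (i). By Lemmas~\ref{lem:to-contest} and~\ref{lem:contest-super}, the pair is superconjugate. By Theorem~\ref{thm:general} and Proposition~\ref{prop:least}, $\eps$ is the least leakage with which it can be induced. By the final assertion, this least leakage is $\ell(F_1,F_2)$. So (ii) holds.
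\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:smooth} and~\ref{cor:finite}}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Substitute $\dot x=F_1'(a)\dot a$ and $\dot y=F_2'(b)\dot b$ into \eqref{eq:ode}. The first two equations then give
\[
\big(1-w^2F_1'F_2'\big)(\dot a-\dot b)=\eta\,\big[a(1-a)(1+wF_1')+b(1-b)(1+wF_2')\big].
\]
Since $\dot a+\dot x-\dot b-\dot y=1$, we have $\dot a-\dot b>0$ almost everywhere. So $\eta\ge0$ almost everywhere if and only if $w^2F_1'F_2'\le1$ almost everywhere, or equivalently, by continuity, everywhere on $\Gamma$. It remains to note that $w^2=a(1-a)b(1-b)/(Q_0Q_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For the trivial pair, $G=p(1-p)(1-x-y)$ at the atoms, and the condition fails. Consider a nontrivial pair. Fix atoms $a$ and $b$, and let $(x,y)$ range over $[F_1(a-),F_1(a)]\times[F_2(b-),F_2(b)]$. If $a=0$ then $G=(1-b)Q_1\ge0$ on this rectangle, and if $a=1$ then $G=-bQ_0\le0$. The same applies to $b$. So the condition is automatic unless $0<a,b<1$.

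In that case $G$ is affine on the rectangle, with slopes $-a(1-a)$ and $-b(1-b)$. The condition fails exactly when $G$ vanishes on a segment in the interior. Such a segment is a subarc of $\Gamma$ on which $a-b$ is constant and $x-y$ increases, so \eqref{eq:super} fails.

Suppose there is no such segment. The curve $\Gamma$ consists of finitely many arcs, on each of which one of $a,x$ and one of $b,y$ are constant. Both cuts move strictly along $\Gamma$, so an arc with constant $a$ and $b$ would be a segment of the excluded kind. If $x$ and $y$ are constant, \eqref{eq:ode} gives $\eta\ge0$. If $a$ and $y$, or $b$ and $x$, are constant, it gives $\eta=0$. By Lemma~\ref{lem:ode}, the pair is superconjugate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

(a) Let $s_2$ be an optimal $\eps$-private recommendation, and let $\cI=(\omega,s_1,s_2)$. An $\eps$-private recoupling of $\cI$ preserves the law of $(\omega,s_1)$, so its second signal is again an optimal recommendation. By Lemma~\ref{lem:improve}(a) with $i=2$, its signals determine $\omega$. If its leakage were below $\eps\le I(\omega;s_1)$, its second signal could not reveal $\omega$, and Lemma~\ref{lem:improve}(b) would improve that signal. So \eqref{eq:star} holds. As shown in \S\ref{app:general}, $\cI$ is then a rigid envelope structure with leakage $\eps$. It is $\eps$-optimal, and Theorem~\ref{thm:binary} gives the stated conditions.

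Conversely, let $F_2$ satisfy these conditions, and let $(\omega,t_1,t_2)$ be the contest structure given by Lemma~\ref{lem:construct}. The pairs $(\omega,p(t_1))$ and $(\omega,p(s_1))$ have the same law. Given $(\omega,s_1)$, draw $s_2$ from the conditional law of $t_2$ given $(\omega,p(t_1))$, evaluated at $(\omega,p(s_1))$. Then $s_2$ has belief distribution $F_2$. Since $s_1$ is independent of $(\omega,s_2)$ given $p(s_1)$, we have $I(s_1;s_2)=I(p(t_1);t_2)\le\eps$. By Theorem~\ref{thm:binary} the structure $(\omega,s_1,s_2)$ is $\eps$-optimal, so $s_2$ is an optimal recommendation.

\smallskip
(b) By (a) and Lemma~\ref{lem:to-contest}, the pair $(F_1,F_2)$ is induced by a regular contest structure, whose signals we now denote by $s_1,s_2$. Fix $t$, and evaluate $\theta,A_k,B_k,x,y$ at $t$. The monotonicity of $\theta$ in \eqref{eq:contest} gives
\[
\theta\,\bP[s_1,s_2>t]\le(1-\theta)A_1B_0,\qquad
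(1-\theta)\,\bP[s_1,s_2<t]\le\theta A_0B_1 .
\]
Hence $\bP[s_1,s_2>t]\,\bP[s_1,s_2<t]\le A_1B_1\cdot A_0B_0$; if $\theta\in\{0,1\}$, the left side is zero. By \eqref{eq:QAB}, this says that the events $\{s_1>t\}$ and $\{s_2<t\}$ are nonnegatively correlated, so $Q_1\ge(1-x)(1-y)$. Therefore
\[
\int_y^1q_2=Q_1+\int_0^xq_1\ \ge\ \int_0^1\min\{q_1,\,1-y\}=\int_y^1\big(1-F_1(1-r)\big)\,\dd r .
\]
The last integrand is, almost everywhere, the quantile function of the conjugate of $F_1$. As $t$ varies, $y$ takes every value in $[0,1]$, and both distributions have mean $p$. So $F_2$ is a mean-preserving spread of the conjugate of $F_1$.

\smallskip
(c) Suppose that $s_2$ is dominant. It is then optimal, so $I(s_1;s_2)=\eps$ by the proof of (a). Since $\eps<I(\omega;s_1)$, the event $\{0<p(s_2)<1\}$ has positive probability. For $k=0,1$, let $Z_k$ be the indicator of $\{p(s_2)=k\}$. Then $\bP[Z_k=1]<\bP[\omega=k]$.

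Suppose that $I(s_1;Z_k)<\eps$. Consider the recommendation that shows $Z_k$ and, on an independent event of small probability, also shows $\omega$. As in Lemma~\ref{lem:improve}(b), it is $\eps$-private. It induces the belief $k$ with strictly higher probability than $s_2$ does. A mean-preserving spread on $[0,1]$ cannot reduce the mass at an endpoint, so this contradicts dominance.

Hence $I(s_1;Z_k)=I(s_1;s_2)$, and $s_1$ is independent of $s_2$ given $Z_k$. The conditional law of $s_1$ given $s_2$ is thus almost surely constant on $\{Z_0=0\}$, and also on $\{Z_1=0\}$. These two events cover the probability space and overlap with positive probability. So $s_1$ and $s_2$ are independent, contradicting $I(s_1;s_2)=\eps>0$. \qed

\end{document}
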